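# Sequential Random Distortion Testing When the Hypotheses Hold Only with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random distortion testing (RDT) decides whether the running mean of an unknown signal, observed in independent Gaussian noise, stays within a tolerance or exceeds it by a gap $\delta$. Known guarantees for sequential RDT need these constraints to hold almost surely. For common distortions they hold only with probability $1-\varepsilon$ at each sample size. We determine how fast a test with both error probabilities at most $\alpha$ can then be. As $\alpha\to0$ with $\alpha/\varepsilon$ fixed, Wald's sample size is attainable at all signal amplitudes if and only if $\varepsilon\le\alpha/2$. For $\alpha/2<\varepsilon<\alpha$, we find the exact first-order sample size. As $\delta\to0$, the price of not knowing the amplitude, an iterated logarithm in exact models, becomes $\delta^{-2/\lfloor\alpha/\varepsilon\rfloor+o(1)}$. A new truncated algorithm, *G-SeqRDT*, attains these limits. If the signal may react to past noise, Wald's sample size is lost for every fixed $\alpha/\varepsilon$, and we compute the exact loss factor.

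**Index Terms**—Truncated sequential testing, random distortion testing, robust hypothesis testing, minimax lower bounds, optional stopping.

## I. INTRODUCTION

A sequential test saves samples by looking at the data many times. Each look relies on the model, so an assumption that is merely likely at each sample size has many chances to fail. This paper measures the resulting cost in random distortion testing (RDT).

For exact models, the limits of sequential testing are classical. Consider a unit-variance Gaussian mean at distance $\Delta$ from the hypothesis to be rejected. A test with error probabilities $\alpha\to0$ needs about $2\log(1/\alpha)/\Delta^2$ samples [5], [6]. We call this *Wald's sample size*. It can be attained without knowing $\Delta$ (see, e.g., [7]). For fixed $\alpha$ and small $\Delta$, not knowing $\Delta$ costs a factor of order $\log\log(1/\Delta)$ [8]. Both phenomena extend to general i.i.d. classes [9]. Robust sequential procedures [10], [11] allow each observation to be contaminated with small probability, so that the contamination averages out over time.

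RDT [2] leaves the law of the signal unspecified and constrains only its distance to a nominal value. The fixed-sample-size test *BlockRDT* [3] and the sequential test *SeqRDT* [4] apply this constraint to the running mean. Khanduri, Pastor, Sharma and Varshney [1] introduced the truncated test *T-SeqRDT* and bounded its errors when the constraints hold almost surely. However, their Gaussian, Pareto–Lévy and Cauchy distortions satisfy the constraints only with high probability at each sample size. They study by simulation, for two i.i.d. distortion laws, how high this probability must be for their algorithm.

We ask the corresponding question for all tests and all signals. *If the constraint may fail with probability $\varepsilon$ at each sample size, how much of the sequential saving can be kept?* The failures may be arbitrarily dependent over time, so they need not average out. To our knowledge, neither lower bounds nor efficient tests were known in this setting. With $\delta$ denoting the gap between the hypotheses, our contributions are the following.

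- We show that T-SeqRDT needs $\varepsilon$ to be at most about $\alpha$ divided by its truncation window (Proposition 3.1). The proposed G-SeqRDT keeps Wald's sample size up to $\varepsilon=\alpha/2$.
- We prove that the constant $1/2$ is sharp, and find the optimal first-order sample size at every amplitude for every fixed ratio $\alpha/\varepsilon>1$ (Theorem 5.5).
- For $k<\alpha/\varepsilon<k+1$, we prove that the minimax value of $\Delta^2$ times the average stopping time has order $\log(1/\alpha)+(\delta^{-2}\log(1/\alpha))^{1/k}$. We also determine exactly when Wald's sample size survives (Theorem 5.6).
- For signals that react to past noise, we find the exact minimax constant (Theorem 6.1).

Several ingredients have precedents. Tests with few stages go back at least to Lorden [12]. Geometric grids and $k$th-root rates appear in batched bandits [13], [14]. In those works the number of stages is imposed, whereas our lower bounds apply to tests that may stop at any time. Requiring significance at several looks was proposed, for other purposes, in [15], [16]. The randomly shifted grid of Section VI is a device from online bidding [17].

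Section II states the problem and Section III examines the existing tests. Section IV defines G-SeqRDT, and Section V analyzes it and proves the lower bounds. Section VI treats feedback, and Section VII concludes.

*Notation:* We write $\langle x\rangle_N=N^{-1}\sum_{n\le N}x_n$ and $L=\log(1/\alpha)$. The standard normal cdf is $\Phi$, and

$$h(v)=e^{-\max(v,0)^2/2},\qquad \Psi(u,\mu)=\Phi(\Phi^{-1}(u)+\mu).$$

For $G\sim\mathcal N(0,1)$ and any real $v$, we have $\mathbb P[|G|\ge v]\le h(v)$. For a deterministic sequence $x$, the symbols $\mathbb P_x$ and $\mathbb E_x$ refer to observing $x$ in i.i.d. $\mathcal N(0,1)$ noise. They include any randomization used by the test. A number $\theta\ge0$ also denotes the constant sequence with that value. The following facts are standard.

**Lemma 1.1 (Change of measure):** Let the event $\mathcal E$ depend on the first $t\le\infty$ samples and on the randomization. If $\sum_{n\le t}(x_n-x'_n)^2\le\mu^2$, then $\mathbb P_{x'}[\mathcal E]\le\Psi(\mathbb P_x[\mathcal E],\mu)$. Moreover:

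(i) $\Psi(u,\mu)\le u+\sqrt{u(e^{\mu^2}-1)}$;

(ii) for fixed $\eta\in(0,1)$, $\Psi(\alpha,\sqrt{2(1-\eta)L})\to0$ as $\alpha\to0$.

PROOF: The first claim is the Neyman–Pearson lemma. Statement (i) follows from the Cauchy–Schwarz inequality, because the likelihood ratio of a shift of norm $\mu$ has variance $e^{\mu^2}-1$. Statement (ii) follows from $\Phi^{-1}(\alpha)\sim-\sqrt{2L}$. ■

## II. PROBLEM STATEMENT

We observe $Y=\Xi+X$, where $X_1,X_2,\dots$ are i.i.d. $\mathcal N(0,1)$ and the signal $\Xi$ is an arbitrary real process independent of $X$. Without loss of generality, the nominal value is $0$. Given $0<\tau<\tau^+$ and $N_0\ge1$, set $\delta=\tau^+-\tau$ and

$$d_0(N)=|\langle\Xi\rangle_N|-\tau,\qquad d_1(N)=\tau^+-|\langle\Xi\rangle_N|.$$

The signal *violates* hypothesis $i$ at time $N$ if $d_i(N)>0$. The hypotheses are

$$\mathcal H_i^\varepsilon:\quad \mathbb P[d_i(N)>0]\le\varepsilon\ \text{ for all }N\ge N_0,\qquad i\in\{0,1\}.\tag{1}$$

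For $\varepsilon=0$, this is the model under which T-SeqRDT is analyzed in [1].

*Example 1:* If the $\Xi_n$ are i.i.d. centered Cauchy variables, then $\langle\Xi\rangle_N$ has the same law for all $N$. The signal satisfies neither $\mathcal H_0^0$ nor $\mathcal H_1^0$. It satisfies $\mathcal H_0^\varepsilon$ with $\varepsilon=\mathbb P[|\Xi_1|>\tau]$, which is about $0.032$ in the experiment of [1]. ■

A test is a possibly randomized pair $(T,\mathcal D)$. Here $T$ is a stopping time for $Y$, and $\mathcal D\in\{0,1\}$ is the decision made at time $T$. We set $\mathcal D=\infty$ if $T=\infty$. As in all the experiments of [1], the two error levels are equal:

$$\mathcal C_\varepsilon(\alpha)=\{(T,\mathcal D):\ \mathbb P[\mathcal D\ne i]\le\alpha\text{ for all }\Xi\text{ satisfying }\mathcal H_i^\varepsilon,\ i=0,1\}.$$

A deterministic signal *has margin* $\Delta$ if, for some $i$, $d_i(N)\ge\Delta$ for all $N\ge N_0$. Every constant signal $\theta$, including those in the indifference zone $(\tau,\tau^+)$, has margin

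$$\Delta(\theta)=\max(\theta-\tau,\ \tau^+-\theta)\ge\delta/2.$$

Given a largest margin of interest $\Delta_H\ge\tau^+$, define the cost of a test and its minimax value by

$$V=\sup\{\Delta^2\,\mathbb E_x[T]:\ \delta/2\le\Delta\le\Delta_H,\ x\text{ has margin }\Delta\},\qquad V^*=\inf_{\mathcal C_\varepsilon(\alpha)}V.$$

The set of signals on which a test is timed does not depend on $\varepsilon$. The growth of $V^*$ with $\varepsilon$ is therefore the price of being safe under (1). Throughout, $\tau$, $\Delta_H$ and $N_0$ are fixed, $0<\delta\le\Delta_H-\tau$ and $\alpha\le1/4$.

The classical lower bounds take the following form.

**Lemma 2.1:** For any test in $\mathcal C_0(\alpha)$, and hence for any test in $\mathcal C_\varepsilon(\alpha)$:

(i) for fixed $\eta\in(0,1)$, $\mathbb P_\theta[T\le2(1-\eta)L/\Delta(\theta)^2]\to0$ as $\alpha\to0$, uniformly in $\theta$, $\delta$ and the test;

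(ii) $V\ge L/2$.

PROOF: For each $i$, some constant signal satisfying $\mathcal H_i^0$ is within $\Delta(\theta)$ of $\theta$. Lemma 1.1 gives $\mathbb P_\theta[T\le t,\mathcal D=1-i]\le\Psi(\alpha,\Delta(\theta)\sqrt t)$, and (i) follows. For (ii), Wald's inequality [5] for $\tau^+$ against $\tau$ gives

$$\delta^2\mathbb E_{\tau^+}[T]\ge2(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge L/2.\qquad■$$

Thus $V^*\ge(2-o(1))L$, and $V^*\sim2L$ means that Wald's sample size is attainable at all margins simultaneously.

## III. BlockRDT AND T-SeqRDT

A block test that compares $|\langle Y\rangle_N|$ with $\tau+\delta/2$ has errors at most $\varepsilon+h(\delta\sqrt N/2)$. Hence $\mathcal C_\varepsilon(\alpha)$ is nonempty when $\varepsilon<\alpha$.

The class is empty when $\varepsilon>\alpha$. Indeed, let $\varepsilon'=\min(\varepsilon,1/2)$ and mix the constants $\tau$ and $\tau^+$ with weights $(1-\varepsilon',\varepsilon')$ and $(\varepsilon',1-\varepsilon')$. The errors under these two signals sum to at least $2\varepsilon'>2\alpha$. From now on we assume

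$$\kappa:=\alpha/\varepsilon>1.$$

T-SeqRDT looks at all times $N_0,\dots,N_0+W^*$, where $W^*$ is its truncation window. At each look, it decides $1$ if $|\langle Y\rangle_N|$ exceeds a finite threshold. Under the constant signal $\tau$, each look before the last decides $0$ with probability at most $\alpha/W^*$ [1, Eqs. (14), (28)].

**Proposition 3.1:** The supremum over $\mathcal H_0^\varepsilon$ of the false alarm probability of T-SeqRDT is at least $(1-\alpha)\min\{1,(W^*+1)\varepsilon\}$.

PROOF: For each look $N$, let $x^{(N)}$ equal $\tau$, except for the values $\tau+s$ at time $N$ and $\tau-s$ at time $N+1$. It violates hypothesis $0$ only at time $N$. Under $x^{(N)}$, the test decides $0$ before time $N$ with probability at most $\alpha$. As $s\to\infty$, it therefore decides $1$ with probability at least $1-\alpha-o(1)$. Select each $x^{(N)}$ with probability $\min\{\varepsilon,1/(W^*+1)\}$, and the constant $\tau$ otherwise. ■

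For the parameters $\delta=0.1$, $\alpha=0.01$ and $N_0=16$ of [1, Table I], we have $W^*+1\ge2150$. A guarantee for T-SeqRDT under (1) then requires $\varepsilon<5\times10^{-6}$.

## IV. ALGORITHM: G-SeqRDT

T-SeqRDT pays $\varepsilon$ for every look. The gated test G-SeqRDT groups its looks into $k$ chains for each hypothesis and pays about $\varepsilon$ per chain. A chain starts at a *gate* and may end the test only if all its earlier looks pointed in the same direction. A violation that begins after the gate then needs help from the noise.

### A. Thresholds

The evidence against the two hypotheses is measured by

$$Z_0(N)=\sqrt N\,(|\langle Y\rangle_N|-\tau),\qquad Z_1(N)=\sqrt N\,(\tau^+-|\langle Y\rangle_N|).$$

With $G(N)=\sqrt N\langle X\rangle_N\sim\mathcal N(0,1)$, we have

$$Z_0(N)+Z_1(N)=\delta\sqrt N,\qquad |Z_i(N)-\sqrt N\,d_i(N)|\le|G(N)|.\tag{2}$$

The design parameters are an integer $k\ge1$ and numbers $\gamma\in(0,1]$ and $q\in(0,1/2]$. Set $z=\sqrt{2\log(1/q)}>1$. Let $J$ be the least positive integer with $(J+1)h(z+J)\le q\varepsilon$, and set $A=z+J$. Since $h(z+J)\le qh(J)$, the integer $\lceil\sqrt{2\log(1/\varepsilon)}\rceil+1$ meets this requirement. Hence

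$$A\le z+\sqrt{2\log(1/\varepsilon)}+2.\tag{3}$$

### B. Gates and truncation

The gates $g_1\le\dots\le g_k$ are defined by

$$g_k=\max\Big\{N_0,\Big\lceil\frac{(A+z+1/\gamma)^2}{\delta^2}\Big\rceil\Big\},\qquad r=\Big(\frac{g_k}{N_0}\Big)^{1/k},\qquad g_j=\lceil N_0r^j\rceil.$$

Gate $j$ has the $J+1$ looks $n_{j,0}=g_j$ and $n_{j,l+1}=\lceil(1+\gamma)^2n_{j,l}\rceil$, $0\le l<J$.

> **Algorithm 1: G-SeqRDT**
>
> For $i\in\{0,1\}$ and $1\le j\le k$, chain $(i,j)$ *fires* at time $n_{j,l}$ if
> $$Z_i(n_{j,l})\ge A\quad\text{and}\quad Z_i(n_{j,m})\ge z+m\ \text{ for all }0\le m<l.$$
> Stop the first time a chain $(i,j)$ fires, and decide $1-i$. Break ties arbitrarily.

**Proposition 4.1:** If $T>n_{k,l}$, then $l<J$ and $z+l<Z_i(n_{k,l})<A$ for both $i$. Consequently,

$$T\le\max\{g_k,\lceil4(1+\gamma)^2A^2/\delta^2\rceil\}.$$

PROOF: By (2), the two statistics at time $n_{k,l}$ sum to at least

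$$(A+z+1/\gamma)(1+\gamma l)\ge A+z+l.$$

By induction on $l$, both chains of gate $k$ have passed their earlier thresholds. Since neither fires, both statistics are below $A$, so both exceed $z+l$. This is impossible for $l=J$.

Now suppose $T>N\ge g_k$, and let $n$ be the last look of gate $k$ with $n\le N$. It is not the final look, so $(1+\gamma)^2n>N$. We also have $\delta\sqrt n<2A$, which gives the bound on $T$. ■

## V. ANALYSIS

### A. False alarm and missed detection probabilities

**Theorem 5.1:** Under $\mathcal H_i^\varepsilon$, G-SeqRDT satisfies $\mathbb P[\mathcal D\ne i]\le(1+3q)k\varepsilon$.

PROOF: An error requires some chain $(i,j)$ to fire. Fix $j$, write $n_l=n_{j,l}$, and suppose that this chain fires at $n_l$. Either there is no violation at $n_l$, or there is a first $m\le l$ with a violation at $n_m$. By (2), one of the following events occurs:

(a) $|G(n_l)|\ge A$ for some $l\le J$;

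(b) $d_i(n_0)>0$;

(c) $d_i(n_m)>0$ and $|G(n_{m-1})|\ge z+m-1$ for some $m\ge1$.

Event (a) has probability at most $(J+1)h(A)\le q\varepsilon$, and (b) has probability at most $\varepsilon$. Since $\Xi$ and $X$ are independent, (c) has probability at most

$$\varepsilon\sum_{m\ge0}h(z+m)\le q\varepsilon\sum_{m\ge0}e^{-m}\le2q\varepsilon.$$

Summing over $j$ completes the proof. ■

### B. Stopping time

**Theorem 5.2:** If $x$ has margin $\Delta>0$, then G-SeqRDT satisfies

$$\Delta^2\mathbb E_x[T]\le(1+\gamma)^2(A+2)^2+2r\big[(z+2/\gamma+2)^2+N_0\Delta^2\big].\tag{4}$$

For $k=1$, it also satisfies

$$\mathbb E_x[T]\le\max\{g_1,(1+\gamma)^2A^2/\Delta^2\}+1+15A/\Delta^2.\tag{5}$$

PROOF: Choose $i$ with $d_i(N)\ge\Delta$ for all $N\ge N_0$. Say that chain $(i,j)$ *breaks* if $Z_i(n_{j,l})<z+l$ for some $l\le J$.

Set $u=\Delta\sqrt{g_j}$ and $u_0=z+2/\gamma$. If $u\ge u_0$, a break at look $l$ requires

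$$|G(n_{j,l})|>u(1+\gamma l)-z-l\ge(u-u_0)+2+l.$$

The chain therefore breaks with probability at most $h(u-u_0)\sum_{l\ge0}h(2+l)\le h(u-u_0)$. The bound $h(u-u_0)$ is trivial for $u<u_0$.

Let $g_j\le N<g_{j+1}$ with $j<k$, and let $n$ be the last look of gate $j$ with $n\le N$. Suppose $T>N$ and chain $(i,j)$ does not break. Then $Z_i(n)<A$ and $n\ne n_{j,J}$, so $n>N/(1+\gamma)^2$. Since also $N<g_{j+1}\le2rg_j$, we obtain

$$\mathbb P_x[T>N]\le h\Big(\frac{\Delta\sqrt N}{1+\gamma}-A\Big)+h\Big(\Delta\sqrt{\frac N{2r}}-u_0\Big).\tag{6}$$

For $N\ge g_k$, Proposition 4.1 gives (6) without its second term. For $B\ge0$,

$$\int_0^\infty h(\sqrt t-B)\,dt=B^2+\sqrt{2\pi}B+2\le(B+2)^2.$$

Sum (6) over $N\ge g_1$, compare with this integral, and add $g_1\le2rN_0$. This yields (4).

For $k=1$, only the first term of (6) is needed. Its integral over $N\ge(1+\gamma)^2A^2/\Delta^2$ equals $(1+\gamma)^2(\sqrt{2\pi}A+2)/\Delta^2$. This is at most $15A/\Delta^2$ because $A>2$, and (5) follows. ■

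### C. Trade-off between error probabilities and stopping time

We now consider arbitrary tests. A signal can spend probability $\varepsilon$ on each of several disjoint time intervals, imitating a different signal of the opposite hypothesis on each. Every interval in which the test is quick to decide then adds about $\varepsilon$ to its error.

Set $\theta_0=\tau$ and $\theta_1=\tau^+$. Let $e_i\le\alpha$ be the supremum of $\mathbb P_\theta[\mathcal D\ne i]$ over constant signals satisfying $\mathcal H_i^0$.

**Lemma 5.3 (Disjoint intervals):** Consider a test in $\mathcal C_\varepsilon(\alpha)$, an index $i$, and an integer $m\le1/\varepsilon$. Let $0=t_0\le\dots\le t_{m-1}$ be integers, and let $t_m=\infty$. Let $c_1,\dots,c_m\ge0$ be constant signals satisfying $\mathcal H_{1-i}^0$, and set $u_j=\mathbb P_{c_j}[T>t_j\text{ or }\mathcal D\ne1-i]$. Then

$$\alpha\ge(1-m\varepsilon)e_i+\varepsilon\sum_{j=1}^m\Big[1-\Psi\big(u_j,\Delta(c_j)\sqrt{t_{j-1}}\big)\Big].\tag{7}$$

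PROOF: Let $x^{(j)}$ equal $c_j$ on $(t_{j-1},t_j]$. If $t_j<\infty$, give it the value $\theta_i-(c_j-\theta_i)(t_j-t_{j-1})$ at time $t_j+1$. Let it equal $\theta_i$ at all other times. Its running mean equals $\theta_i$ outside $(t_{j-1},t_j]$.

Select each $x^{(j)}$ with probability $\varepsilon$. With the remaining probability, select any given constant signal satisfying $\mathcal H_i^0$. The intervals are disjoint, so this mixture satisfies $\mathcal H_i^\varepsilon$.

On the first $t_j$ samples, $x^{(j)}$ and $c_j$ differ by a vector of norm $|c_j-\theta_i|\sqrt{t_{j-1}}=\Delta(c_j)\sqrt{t_{j-1}}$. By Lemma 1.1, $\mathbb P_{x^{(j)}}[\mathcal D=1-i]$ is at least the $j$th bracket in (7). Taking the supremum over the remaining constant signal gives (7). ■

**Proposition 5.4:** Let $k\ge1$ be an integer and let $\eta\in(0,1/4)$ satisfy $\kappa<(1-2\eta)(k+1)$. Then

$$V^*\ge\frac{\eta^3}{2}\Big(\frac{\tau^2L}{\delta^2}\Big)^{1/k}.$$

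PROOF: Set $m=k+1$. Replacing $\varepsilon$ by $\min\{\varepsilon,1/(2m)\}$ can only enlarge the class of tests. It preserves $\alpha<(1-2\eta)m\varepsilon$, because $\alpha\le1/4$. We may thus assume $m\varepsilon\le1/2$.

Take a test of finite cost $V$, and choose $i$ with $e_i\ge e_{1-i}$. Put $B=2V/\eta^3$, so that $B\ge L>1$ by Lemma 2.1(ii). Suppose, for a contradiction, that $B^k\le\tau^2L/\delta^2$. For $1\le j\le k$, set

$$\Delta_j^2=\tau^2B^{1-j},\qquad t_j=\Big\lfloor\frac{V}{\eta\Delta_j^2}\Big\rfloor=\Big\lfloor\frac{\eta^2B^j}{2\tau^2}\Big\rfloor.$$

Then $\delta\le\Delta_j\le\tau$, so there is a constant $c_j\ge0$ satisfying $\mathcal H_{1-i}^0$ with $\Delta(c_j)=\Delta_j$. Markov's inequality gives $u_j\le e_{1-i}+\eta$. Also $\Delta_j^2t_{j-1}\le\eta^2/2$. By Lemma 1.1(i), the $j$th value of $\Psi$ in (7) is at most $e_{1-i}+2\eta$.

For the last interval, take $c_m=\theta_{1-i}$. Then $u_m\le e_{1-i}\le\alpha$ and $\delta^2t_k\le\eta^2L$. By convexity,

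$$\alpha(e^{\eta^2L}-1)\le\alpha\eta^2(e^L-1)\le\eta^2,$$

so the same bound on $\Psi$ holds. Now (7) gives

$$\alpha\ge(1-m\varepsilon)e_i+m\varepsilon(1-e_{1-i}-2\eta)\ge(1-2\eta)m\varepsilon,$$

which is a contradiction. ■

### D. Tuning G-SeqRDT and optimality

For a fixed gap, one family of tests is first-order optimal at all amplitudes simultaneously.

**Theorem 5.5 (Fixed gap):** Fix $\delta$ and $\kappa>1$, and let $\alpha\to0$ with $\varepsilon=\alpha/\kappa$. Set

$$p=\min(\kappa-1,1),\qquad\varphi(\Delta)=\frac p{\Delta^2}+\frac{1-p}{\min(\Delta,\delta)^2}.$$

(i) Every family of tests in $\mathcal C_\varepsilon(\alpha)$ satisfies $\mathbb E_\theta[T]\ge(2-o(1))L\,\varphi(\Delta(\theta))$ for every $\theta\ge0$.

(ii) A mixture of two G-SeqRDT tests belongs to $\mathcal C_\varepsilon(\alpha)$ and satisfies $\mathbb E_x[T]\le(2+o(1))L\,\varphi(\Delta)$, uniformly over $\Delta\in[\delta/2,\Delta_H]$ and all $x$ with margin $\Delta$.

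In particular,

$$\frac{V^*}{2L}\to p+(1-p)\frac{\Delta_H^2}{\delta^2},$$

and this limit equals $1$ if and only if $\varepsilon\le\alpha/2$.

PROOF:

*Proof of (i):* If $\kappa\ge2$ or $\Delta(\theta)\le\delta$, use Lemma 2.1(i). Otherwise, $\theta$ satisfies $\mathcal H_{1-i}^0$ for some $i$. Apply Lemma 5.3 with

$$m=2,\qquad c_1=\theta,\qquad c_2=\theta_{1-i},\qquad t_1=\lfloor2(1-\eta)L/\delta^2\rfloor.$$

By Lemma 1.1(ii), $\kappa\ge(1-u_1)+1-o(1)$. Hence $\mathbb P_\theta[T\le t_1]\le1-u_1+\alpha\le p+o(1)$. With $t'=2(1-\eta)L/\Delta(\theta)^2$, which is below $t_1$ for small $\alpha$,

$$\mathbb E_\theta[T]\ge t'\,\mathbb P_\theta[T>t']+(t_1-t')\,\mathbb P_\theta[T>t_1].$$

Apply Lemma 2.1(i) and let $\eta\to0$.

*Proof of (ii):* Take $\gamma=q=1/\log L$. Use $k=2$ with probability $p'=\min\{1,\kappa/(1+3q)-1\}$, and $k=1$ otherwise. By Theorem 5.1, the errors are at most $(1+3q)(1+p')\varepsilon\le\alpha$.

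By (3), $A^2\le(2+o(1))L$ and $g_k\le(2+o(1))L/\delta^2$. For $k=2$ we have $r=O(\sqrt L)$, so (4) gives $\mathbb E_x[T]\le(2+o(1))L/\Delta^2$. For $k=1$, (5) gives $\mathbb E_x[T]\le(2+o(1))L/\min(\Delta,\delta)^2$. Finally, $p'\to p$. ■

*Remark 1:* Statement (ii) also holds for random signals such that, for some $i$, $\mathbb P[d_i(N)<\Delta]\le\varepsilon$ at each $N\ge N_0$. Indeed, Theorem 5.2 uses the margin only at the $O(\sqrt L)$ looks, and $T=O(L)$ surely. Failures thus add $O(\varepsilon L^{3/2})=o(1)$ samples on average. ■

When the gap is small, more gates are useful, and every integer value of $\kappa$ becomes a threshold.

**Theorem 5.6 (Arbitrary gap):** Fix an integer $k\ge1$ and $\kappa\in(k,k+1)$, and let $\varepsilon=\alpha/\kappa$.

(i) There are $C_1,C_2>0$, depending only on $\kappa,\tau,\Delta_H,N_0$, such that for all $\alpha$ and $\delta$,

$$C_1\Big[L+\Big(\frac L{\delta^2}\Big)^{1/k}\Big]\le V^*\le C_2\Big[L+\Big(\frac L{\delta^2}\Big)^{1/k}\Big].$$

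(ii) As $\alpha\to0$ with $\delta=\delta(\alpha)$, we have $V^*\sim2L$ if and only if $\delta^2L^{k-1}\to\infty$.

PROOF:

*Proof of (i):* The lower bound follows from Lemma 2.1(ii) and Proposition 5.4. For the upper bound, use $k$ gates, $q=(\kappa/k-1)/3$ and any fixed $\gamma$. The test is in $\mathcal C_\varepsilon(\alpha)$ by Theorem 5.1. We have $A^2=O(L)$ and $r=O((L/\delta^2)^{1/k})$, so (4) applies.

*Proof of (ii):* If $\delta^2L^{k-1}\to\infty$, the same test has $r=o(L)$. Then (3) and (4) give $\limsup V^*/(2L)\le(1+\gamma)^2$ for every $\gamma$. Together with Lemma 2.1(i), this gives $V^*\sim2L$.

Conversely, suppose that along a sequence $\alpha\to0$ we have $\delta^2L^{k-1}\le M$ and tests with $V\le(2+o(1))L$. Under any constant signals with $\Delta(\theta)\le\Delta_H$, the variable $\Delta(\theta)^2T/(2L)$ has mean at most $1+o(1)$. By Lemma 2.1(i), it therefore tends to $1$ in probability.

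Put $\lambda=1+\tau/\Delta_H$, so that $\lambda\delta\le\tau^+$. Apply Lemma 5.3 with $i=0$, $m=k+1$, $c_m=\tau^+$ and, for $j\le k$,

$$\Delta_j=\min\{\tau^+,\lambda\delta L^{(k-j)/2}\},\qquad c_j=\tau+\Delta_j,\qquad t_j=\lfloor2\lambda L/\Delta_j^2\rfloor.$$

Since $\lambda>1$, we have $u_j\to0$ for $j\le k$. Moreover,

$$\Delta_j^2t_{j-1}\le2\lambda\max\{1,\lambda^2M/\tau^2\},\qquad\delta^2t_k\le2L/\lambda,\qquad u_m\le\alpha.$$

By Lemma 1.1, every value of $\Psi$ in (7) tends to $0$. Hence $\kappa\ge k+1$, a contradiction. ■

*Remark 2:* Spending $\varepsilon$ on each of $k$ deterministic looks is not enough. By Lemma 2.1(i), such a test must usually continue past $t=L/\Delta(\theta)^2$ when $\alpha$ is small. For some $t\in[L/\Delta_H^2,4L/\delta^2]$, its next look is at least $t(4\Delta_H^2/\delta^2)^{1/k}$. Its cost is thus at least of order $L\delta^{-2/k}$. For small $\delta$, the chains gain a factor of order $L^{1-1/k}$. ■

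**Corollary 5.7 (Fixed level):** Fix $\alpha$, let $\delta\to0$, and set $\ell=\log\log(1/\delta)$.

(i) For every fixed $\varepsilon\in(0,\alpha)$, $V^*=\delta^{-2/\lfloor\alpha/\varepsilon\rfloor+o(1)}$.

(ii) Suppose $\varepsilon\sim s\alpha\log\ell/(2\log(1/\delta))$ for a constant $s>0$. Then $V^*\le(2+o(1))\ell$ if $s<1$, and $V^*=\ell^{s+o(1)}$ if $s>1$.

PROOF:

*Proof of (i):* By Proposition 5.4 and Theorem 5.6, only the upper bound for an integer $\kappa=k\ge2$ remains. Take $\gamma=1$ and $q=\delta^2$. Use $k-1$ gates with probability $3qk$, and $k$ gates otherwise. The errors are at most $(1+3q)(1-3q)k\varepsilon\le\alpha$. Since $A^2=O(\log(1/\delta))$, (4) bounds the cost by $\delta^{-2/k+o(1)}+3qk\,\delta^{-2+o(1)}=\delta^{-2/k+o(1)}$.

*Proof of (ii):* Here $\log(1/\varepsilon)\sim\ell$. Fix $q$, $\gamma$ and $\eta$. Use Proposition 5.4 with $k=\lceil\kappa/(1-2\eta)\rceil$, and (4) with $k=\lfloor\kappa/(1+3q)\rfloor$. These give

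$$\ell^{(1-2\eta)s+o(1)}\le V^*\le(1+\gamma)^2(2+o(1))\ell+\ell^{(1+3q)s+o(1)}.$$

Let $q$, $\gamma$ and $\eta$ tend to $0$. ■

## VI. SIGNALS WITH FEEDBACK AND DISCUSSION

### A. The exact price of feedback

Theorem 5.1 uses the independence of $\Xi$ and $X$, which fails in a control loop. Call $\Xi$ *causal* if each $X_n$ is independent of $(\Xi_1,\dots,\Xi_n,X_1,\dots,X_{n-1})$. Let $V^{\rm fb}$ be the infimum of the same cost $V$ over tests whose errors are at most $\alpha$ for all causal signals satisfying (1). The randomization of the test remains independent of $(\Xi,X)$.

A causal signal can wait until the noise has kept a chain alive and only then spend its violation probability. As a result, the optimal test reduces to $\kappa$ looks on average, at random times chosen in advance.

Let $U,U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, and set

$$\nu(y)=\min\{n\ge1:U_1+\dots+U_n>y\}.$$

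**Theorem 6.1:** Fix $\delta$ and $\kappa>1$, and let $\alpha\to0$ with $\varepsilon=\alpha/\kappa$. Then $V^{\rm fb}/(2L)\to\rho$, where $\rho>1$ is the unique solution of

$$\mathbb E\big[\rho^{-\nu(\kappa-1)}\big]=\frac{\delta^2}{4\Delta_H^2}.\tag{8}$$

PROOF: The left side of (8) decreases strictly from $1$ to $0$ as $\rho$ runs over $[1,\infty)$. It is jointly continuous in $(\rho,\kappa)$. The root therefore exists, is unique and is continuous in $\kappa$. The lower bound is proved in Appendix A.

For the upper bound, set $a=\Delta_H^{-2}$ and $b=4/\delta^2$. Fix $\kappa'\in(1,\kappa)$ with corresponding root $\rho'$, and set $y=\kappa'-1$. Define

$$Q(u)=b\,\mathbb E\big[(\rho')^{-\nu(y-u)}\big]\ \text{ for }0\le u\le y,\qquad Q(u)=b\ \text{ for }u>y.$$

On $[0,y]$, $Q$ is continuous and nondecreasing from $a$ to $b/\rho'$. Conditioning on $U_1$ gives

$$\mathbb E[Q(u+U)]=\rho'Q(u),\qquad0\le u\le y.\tag{9}$$

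For small $\alpha$, define $A>0$ by $h(A)=(\kappa/\kappa'-1)\varepsilon$, so that $A^2\sim2L$. Draw $U$ once. For each integer $j\ge0$ with $U+j\le\kappa'$, look at time

$$\lceil(A+\sqrt A)^2Q(U+j)\rceil,$$

which exceeds $N_0$ for small $\alpha$. Stop at the first look with some $Z_i\ge A$, and decide $1-i$. The last look has $Q=b$, so (2) forces a stop.

Under $\mathcal H_i^\varepsilon$, a wrong decision at a look $N$ requires $d_i(N)>0$ or $|G(N)|\ge A$. The expected number of scheduled looks is $\kappa'$. The errors are thus at most $\kappa'(\varepsilon+h(A))=\alpha$, whatever the dependence between $\Xi$ and $X$.

Let $x$ have margin $\Delta$, with $s=\Delta^{-2}\in[a,b]$. If $s\ge b/\rho'$, then $T\le(2+o(1))L\rho's$ surely. Otherwise $s=Q(u)$ for some $u\in[0,y]$. The first point $U+j\ge u$ is uniform on $[u,u+1]$, and its look $N$ has $\Delta\sqrt N\ge A+\sqrt A$. The test continues beyond this look with probability at most $h(\sqrt A)\to0$. Since $T=O(L)$, (9) gives $\mathbb E_x[T]\le(2+o(1))L\rho's$ uniformly. Let $\kappa'\uparrow\kappa$. ■

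### B. Comparison

For $1<\kappa\le2$, we have $\mathbb P[\nu(\kappa-1)>n]=(\kappa-1)^n/n!$, and (8) becomes

$$(1-1/\rho)\,e^{(\kappa-1)/\rho}=1-\frac{\delta^2}{4\Delta_H^2}.$$

Table I evaluates the limits in Theorems 5.5 and 6.1 for $\tau=0.2$, $\tau^+=0.3$ and amplitudes up to $0.8$, so that $\Delta_H=0.6$.

| | $\kappa\downarrow1$ | $\kappa=1.5$ | $\kappa=2$ |
|---|---|---|---|
| Independent signal | 36 | 18.5 | 1 |
| Causal signal | 144 | 72.7 | 8.8 |

TABLE I: Limiting minimax ratio of the average stopping time to Wald's sample size.

Since $\rho\to1$ as $\kappa\to\infty$, feedback costs nothing at first order when the constraints hold almost surely. Under (1), however, $\rho>1$ for every fixed $\kappa$. The independence assumption of RDT is thus what makes Wald's sample size attainable.

## VII. CONCLUSION AND PERSPECTIVES

When the RDT constraints may fail with probability $\varepsilon$ at each sample size, the ratio $\alpha/\varepsilon$ determines how much sequential testing can save. For a fixed gap, a ratio of $2$ is necessary and sufficient for Wald's sample size. For a small gap, its integer part sets the exponent of the price of adaptation. With feedback, it is the average number of looks that an optimal test can afford.

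We treated equal error levels, and we did not tune the constants of G-SeqRDT for moderate sample sizes. The signals in our lower bounds use the full freedom of the RDT model: they are non-stationary and may contain a large sample. Unequal levels, and the minimax cost for stationary or i.i.d. distortions, remain open.

## APPENDIX A

We prove the lower bound of Theorem 6.1, keeping $a=\Delta_H^{-2}$ and $b=4/\delta^2$. Take a sequence $\alpha\to0$ and tests valid for causal signals with $V/(2L)\to\rho_0<\infty$. By Lemma 2.1(i), $\rho_0\ge1$. We must show that $\rho_0\ge\rho$.

For $s\in[a,b]$, the constant $c(s)=\tau+s^{-1/2}$ has $\Delta(c(s))=s^{-1/2}$. Let $\mathcal S$ be a countable dense subset of $[a,b]$. By tightness, we may pass to a subsequence along which, for each $s\in\mathcal S$, the law of $T/(2L)$ under $c(s)$ converges to that of a variable $T_s$. Lemma 2.1(i) and Fatou's lemma give $T_s\ge s$ almost surely and $\mathbb E[T_s]\le\rho_0s$. Set $F_s(t)=\mathbb P[T_s<t]$.

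**Lemma A.1:** Let $0=t_0\le t_1\le\dots\le t_m<b$, and let $s_j\in\mathcal S$ satisfy $s_j>t_{j-1}$. Then

$$\sum_{j=1}^mF_{s_j}(t_j)\le\kappa-1.$$

PROOF: Set $K_j=\lfloor2Lt_j\rfloor$, $K_{m+1}=\infty$ and $s_{m+1}=b$. Let $x^{(j)}=c(s_j)$ for $j\le m$. Let $x^{(m+1)}$ equal $c(b)=\tau+\delta/2$ up to time $K_m$, and $\tau^+$ afterwards. Let $\Lambda_j$ be the likelihood ratio of $x^{(j)}$ against the constant $\tau$, based on the first $K_{j-1}$ samples.

We construct a causal signal. Draw $j$ uniformly from $\{1,\dots,m+1\}$ and emit $\tau$ up to time $K_{j-1}$. Then become active with conditional probability $\min\{1,(m+1)\varepsilon\Lambda_j\}$. An active signal follows $x^{(j)}$ on $(K_{j-1},K_j]$. If $K_j<\infty$, it then resets its running mean to $\tau$ with one sample and emits $\tau$ afterwards. An inactive signal emits $\tau$ forever.

Since $\mathbb E_\tau[\Lambda_j]=1$, each interval is active with probability at most $\varepsilon$. The signal therefore satisfies $\mathcal H_0^\varepsilon$. Let $\mathcal E_j=[T\le K_j,\ \mathcal D=1]$. Changing measure on the first $K_{j-1}$ samples gives

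$$\alpha\ge\sum_{j=1}^{m+1}\mathbb E_{x^{(j)}}\Big[\min\Big\{\frac1{(m+1)\Lambda_j},\varepsilon\Big\}\mathbb 1_{\mathcal E_j}\Big].$$

Under $x^{(j)}$, $\log\Lambda_j$ is Gaussian with mean at most $Lt_{j-1}/s_j$ and variance $O(L)$. Since $t_{j-1}<s_j$, the minimum equals $\varepsilon$ with probability tending to $1$. Hence

$$\kappa\ge\sum_{j=1}^{m+1}\mathbb P_{x^{(j)}}[\mathcal E_j]-o(1).$$

On its first $K_j$ samples, each $x^{(j)}$ is within squared distance $\delta^2K_m/4\le2Lt_m/b$ of a constant signal satisfying $\mathcal H_1^0$. As $t_m<b$, Lemma 1.1 gives $\mathbb P_{x^{(m+1)}}[\mathcal E_{m+1}]\to1$. For $j\le m$, it gives $\mathbb P_{x^{(j)}}[T\le K_j,\mathcal D=0]\to0$. Weak convergence then yields $\liminf\mathbb P_{x^{(j)}}[\mathcal E_j]\ge F_{s_j}(t_j)$, and the claim follows. ■

**Lemma A.2:** We have $b\,\mathbb E\big[\rho_0^{-\nu(\kappa-1)}\big]\le a$.

PROOF: The first step is the usual packing–covering duality for intervals. For $t\in[0,b)$, let $w(t)$ be the supremum of the sums in Lemma A.1 with $t_m\le t$. The function $w$ is nondecreasing, vanishes on $[0,a]$, and is at most $\kappa-1$.

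Fix $t'\in[0,b)$ and $s\in\mathcal S$ with $s>t'$. For $t'\le t<b$, appending $(s,t)$ to a sum gives $F_s(t)\le w(t)-w(t')$. For $t<t'$, we have $F_s(t)=0$. In both cases,

$$1-F_s(t)\ge\mathbb P[w(t)\le w(t')+U].$$

For $u\ge0$, let $R(u)$ be the length of $\{t\in[0,b):w(t)\le u\}$. Then $R$ is nondecreasing, $a\le R\le b$, and $R(u)=b$ for $u\ge\kappa-1$. Integrate the last inequality over $t\in[0,b)$, use $\mathbb E[T_s]\le\rho_0s$, and let $s\downarrow\max(t',a)$. This gives

$$\mathbb E[R(w(t')+U)]\le\rho_0\max(t',a).\tag{10}$$

Taking $t'=0$ yields $\mathbb E[R(U)]\le\rho_0a$. If $R(u)<b$, every $t'\in(R(u),b)$ has $w(t')>u$. Letting $t'\downarrow R(u)$ in (10) yields

$$\mathbb E[R(u+U)]\le\rho_0R(u).$$

This also holds when $R(u)=b$, because $\rho_0\ge1$.

Thus $M_0=a$ and $M_n=\rho_0^{-n}R(U_1+\dots+U_n)$ define a nonnegative supermartingale. At time $\nu(\kappa-1)$, the factor $R$ equals $b$. Optional stopping proves the lemma. ■

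Since $a/b=\delta^2/(4\Delta_H^2)$, comparing Lemma A.2 with (8) gives $\rho_0\ge\rho$. This completes the proof of Theorem 6.1.
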